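# A Comparison of Laplacian and Nonlinear Methods for Value Function Approximation in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian methods approximate value functions in a fixed linear basis, and one may expect nonlinear methods to do far better. We show that when a method must work for all rewards, its advantage is limited in every MDP. Suppose that a method of complexity $k$, such as a neural network of pseudo-dimension $k$, approximates all normalized optimal value functions with mean absolute error $\delta$. Then there is a weighted graph on the states whose first $20k$ Laplacian eigenvectors approximate them with mean squared error $O(\delta\log(2k)\log(2/\delta))$. The bound is independent of the number of states, the number of actions, and the discount factor. In mean absolute error, linear bases attain every polynomial rate that nonlinear methods attain, up to logarithmic factors. Examples show that the first bound is tight up to logarithmic factors, and that the gap in the max norm can be exponential.

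## 1 Introduction

The value function of a large Markov Decision Process (MDP) must usually be stored approximately. We consider finite MDPs with a discount factor $0<\gamma<1$, and representations that are built once and then used for many rewards.

The simplest such representation is a fixed linear basis, for example the Laplacian eigenvectors of [Mahadevan, 2005]. Their performance was analyzed in [Petrik, 2007] for a fixed policy, where it was also observed that choosing the eigenvectors according to the reward can work much better. That choice is a form of nonlinear approximation, and a neural network is a more flexible one. We ask how much any such method can gain over a well-chosen Laplacian basis, in the control problem and with arbitrary dynamics.

Throughout, $n$ is the number of states, $P_a$ is the transition matrix of action $a$, and $Bv=\gamma\max_a P_av$. The available actions may depend on the state. We fix an arbitrary positive distribution $\mu$ on the states. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ are weighted by $\mu$.

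We take rewards to be nonnegative and scaled so that the optimal value is at most 1, in the spirit of [Jiang and Agarwal, 2018]. The set of all resulting optimal value functions is

$$\mathcal F=\{v\in[0,1]^n : v\ge Bv\}. \tag{1.1}$$

Indeed, the Bellman equation gives $v\ge Bv$. Conversely, any such $v$ is optimal for the reward $v-Bv$. Rewards that are bounded per step are treated in Proposition 4.3.

The main contribution is a determination, up to logarithmic factors in the first two rows, of the largest possible advantage of nonlinear methods on $\mathcal F$:

| Error measure | Largest advantage over a linear basis |
|---|---|
| Mean absolute | No improvement of a polynomial rate |
| Root mean squared | The error is squared |
| Maximum | Exponentially fewer parameters are possible |

Section 2 defines the methods and reviews earlier work. Section 3 shows that any successful nonlinear method forces the MDP to have a good state aggregation, and gives an algorithm that finds one. Section 4 derives the bounds, and Section 5 demonstrates their limits.

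## 2 Laplacian and Nonlinear Methods

A Laplacian method starts from a symmetric nonnegative matrix $W$ of edge weights, with self-loops allowed. In our graphs, state $s$ has degree $\mu(s)$. The random walk Laplacian is then $L=I-\operatorname{diag}(\mu)^{-1}W$, which is self-adjoint for $\langle\cdot,\cdot\rangle$. The basis consists of its eigenvectors with the smallest eigenvalues.

We compare this with three models of nonlinear approximation. None of them restricts computation.

**Definition 2.1.** Let $k\ge1$ be an integer and $0<\delta\le1$. The set $\mathcal F$ is *$(k,\delta)$-compressible* if at least one of the following holds.

- **(a) Architecture.** Some family $\mathcal G$ of pseudo-dimension at most $k$ contains, for every $v\in\mathcal F$, a function $g$ with $\|v-g\|_1\le\delta$. The pseudo-dimension is the VC dimension of the sets $\{(s,t):g(s)>t\}$.
- **(b) Latent code.** A continuous encoder $\mathcal F\to\mathbb R^k$, followed by an arbitrary decoder, recovers every $v\in\mathcal F$ with $\|\cdot\|_1$-error at most $\delta$.
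- **(c) Queries.** A randomized algorithm reads the exact values of $v$ at $k$ adaptively chosen states, and recovers every $v\in\mathcal F$ with expected $\|\cdot\|_1$-error at most $\delta$.

Model (a) is that of [Maiorov and Ratsaby, 1999]. It includes all representations that use $k$ bits. It also includes ReLU networks with $p$ real weights and $l$ layers, for which $k=O(pl\log p)$ [Bartlett *et al.*, 2019]. Selecting $j$ eigenvectors according to the reward, as in the weighted spectral method of [Petrik, 2007], gives $k=O(j\log n)$. Model (b) is that of [DeVore *et al.*, 1989].

Recent bounds for Laplacian methods express the error through the spectrum of a given graph [Giorgi *et al.*, 2026; Chandrasekar and Machado, 2026]. Work on optimal representations, such as [Bellemare *et al.*, 2019], optimizes over linear bases. These results do not limit what a nonlinear method can achieve.

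In approximation theory, Carl's inequality shows that good linear approximation implies good compression [Carl, 1981]. We need the converse. It fails for general convex classes, where networks can be exponentially more efficient than any basis [Barron, 1993]. Linear and nonlinear rates have been compared for particular classes, such as Sobolev balls and convex functions [Birman and Solomjak, 1967; Bonito *et al.*, 2026], using the geometry of the domain. We use instead a classical property that is immediate from (1.1):

$$\mathcal F\text{ is convex, contains }0\text{ and }1,\text{ and is closed under pointwise minimum.} \tag{2.1}$$

## 3 Analysis

In this section we assume that $\mathcal F$ is $(k,\delta)$-compressible, and we set $K=10k$.

### 3.1 Pruning a Minimum

Consider the minimum of many value functions. If each contributed substantially, switching them on and off would produce a family too rich to compress. The next lemma makes this precise. Its deletion rule is the reverse greedy rule studied for $k$-median in [Chrobak *et al.*, 2006].

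**Lemma 3.1.** *Let $\ell_1,\dots,\ell_N\in\mathcal F$ with $N\ge K$. Repeatedly delete the function whose removal increases the mean of the minimum the least, until a set $J$ of $K$ indices remains. Then*

$$\Big\|\min_{i\in J}\ell_i-\min_{i\le N}\ell_i\Big\|_1\le30\,\delta\ln(N/K).$$

*Proof.* It suffices to show that, among any $N>K$ functions, one can be deleted at cost at most $30\delta/N$. Summing these costs gives the lemma.

Define the disjoint sets

$$\Omega_i=\{(s,t):\ell_i(s)\le t<\min_{j\ne i}\ell_j(s)\}.$$

Under the product of $\mu$ and the Lebesgue measure, the measure of $\Omega_i$ is the cost of deleting $\ell_i$. Let $a$ be the smallest of these measures. We may assume that $a>0$.

For $w\in[0,1]^N$, let $f_w=\min_i[(1-w_i)\ell_i+w_i]$, which is in $\mathcal F$ by (2.1). If $(s,t)\in\Omega_i$ and $w_i\in\{0,1\}$, then

$$f_w(s)>t\iff w_i=1. \tag{3.1}$$

For any $f$ and $g$, the distance $\|f-g\|_1$ is the measure of the set on which exactly one of $f(s)>t$ and $g(s)>t$ holds. Consequently,

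$$\|f_w-f_{w'}\|_1\ge a\cdot\#\{i:|w_i-w_i'|=1\}. \tag{3.2}$$

*Case (a).* Let $w$ be uniform in $\{0,1\}^N$, and let $g_w\in\mathcal G$ approximate $f_w$. Independently draw a point $(s_i,t_i)$ from the normalized measure on each $\Omega_i$. By (3.1), the pattern $(\mathbf 1[g_w(s_i)>t_i])_i$ differs from $w$ in at most $\delta/a$ coordinates in expectation.

A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ elements. Since $k<N/10$, the Sauer–Shelah lemma bounds the number of patterns of $\mathcal G$ on fixed points by the same quantity. Thus $w$ is within distance $N/10$ of some pattern with probability at most $2^{-0.06N}<2/3$, as $N\ge11$. It follows that $\delta/a\ge N/30$.

*Case (b).* For a unit vector $z\in\mathbb R^{k+1}$, the polynomial $p_z(i)=\sum_{j=0}^kz_ji^j$ has at most $k$ roots. By compactness, there is $c>0$ such that for every $z$, at least $N-k$ of the numbers $|p_z(1)|,\dots,|p_z(N)|$ are at least $c$. Let $w_i(z)$ be $\frac12+p_z(i)/(2c)$ clipped to $[0,1]$, so that $w(-z)=1-w(z)$. By the Borsuk–Ulam theorem, $f_{w(z)}$ and $f_{w(-z)}$ have the same code for some $z$. Then (3.2) gives $a(N-k)\le2\delta$.

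*Case (c).* Run the algorithm on $f_w$, with $w$ uniform in $\{0,1\}^N$. A query at $s$ can be answered by inspecting the bits $w_i$ in increasing order of $\ell_i(s)$ until a zero is found. This inspects at most two new bits in expectation. After the run, resample all uninspected bits to obtain $w'$. The vector $w'$ is again uniform and independent of the algorithm's random choices, and it produces the same output. Taking expectations in (3.2) gives $a(N-2k)/2\le2\delta$.

In all three cases $a\le30\delta/N$. □

### 3.2 State Aggregation

Given $v_i\in\mathcal F$ for $i$ in a finite index set $I$, we cluster the states by their vectors of values. The cost of a finite set of centers $C\subset[0,1]^I$ is

$$\operatorname{cost}_I(C)=\sum_s\mu(s)\min_{c\in C}\frac1{|I|}\sum_{i\in I}(v_i(s)-c_i)^2.$$

**Lemma 3.2.** *Greedily deleting centers from $C$ until $K$ remain increases the cost by at most $60\,\delta\ln(|C|/K)$, for any $C$ with $|C|\ge K$.*

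*Proof.* For each center let

$$\ell_c=\frac1{|I|}\sum_{i\in I}\Big[(1-c_i)v_i+\frac{c_i^2}{2}\Big].$$

Since $1-c_i+c_i^2/2\le1$, this is a convex combination of the $v_i$, $1$, and $0$. Hence $\ell_c\in\mathcal F$. The average of $(v_i(s)-c_i)^2$ over $i$ equals $2\ell_c(s)$ plus a term independent of $c$. Now apply Lemma 3.1. □

### 3.3 Algorithm

Starting with one center per state would give cost $O(\delta\log n)$, which is of little use when the state space is exponentially large. To remove the dependence on $n$, we cluster two halves of the functions separately, take the product of the two solutions, and prune it. This is the merge-and-reduce pattern that originates in [Bentley and Saxe, 1980], applied to coordinates instead of data points.

The procedure is shown in Figure 1. It takes time polynomial in $n$, $m$, and $K$, and it needs no access to the nonlinear method.

```
Require: v_1, ..., v_m with m a power of two; K - number of cells
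function Centers(I)
    if |I| = 1 then
        C ← midpoints of mK equal subintervals of [0,1]
    else
        split I into halves I' and I''
        C ← Centers(I') × Centers(I'')
    while |C| > K do
        delete the center whose removal raises cost_I(C) the least
    return C
Assign each state to its nearest center in Centers({1, ..., m})
```

Figure 1: State aggregation by merging and pruning.

For a partition of the states, let $\Pi$ be the orthogonal projection that replaces a function by its mean on each cell. Define

$$\varepsilon(k,\delta)=162\,\delta\,\ln(10k)\,\log_2(2/\delta).$$

The next proposition shows that about $1/\delta$ solved tasks determine an aggregation that is also good for new tasks.

**Proposition 3.3.** *Let $\rho$ be any distribution on $\mathcal F$, and let $m$ be the least power of two with $m\ge1/\delta$. Draw $v_1,\dots,v_m,v$ independently from $\rho$. The partition computed from $v_1,\dots,v_m$ satisfies $\mathbb E\|v-\Pi v\|_2^2\le\varepsilon(k,\delta)$.*

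*Proof.* At a leaf, the cost is at most $1/m$ before pruning, and pruning adds at most $60\delta\ln m$. At an internal node, the product has at most $K^2$ centers, and its cost is the average of the two costs. Pruning it adds at most $60\delta\ln K$. Since $K\ge10$, the final centers satisfy

$$\operatorname{cost}(C)\le\frac1m+80\,\delta\ln K\log_2m. \tag{3.3}$$

We pass to a new task by a standard PAC-Bayesian argument [Catoni, 2007]. Let $\Delta(s,t)=\mathbb E_{v\sim\rho}(v(s)-v(t))^2$, and let $\hat\Delta(s,t)$ be the corresponding average over $v_1,\dots,v_m$. Because $e^{-x}\le1-x/2$ on $[0,1]$, the random variable

$$Z=\sum_{s,t}\mu(s)\mu(t)\exp\big(m[\Delta(s,t)/2-\hat\Delta(s,t)]\big)$$

has $\mathbb EZ\le1$. Hence $\mathbb E\ln Z\le0$.

Let $\nu$ be the law of a pair obtained by drawing $s$ from $\mu$, and then $t$ from $\mu$ conditioned on the cell of $s$. Its relative entropy with respect to $\mu\times\mu$ is the entropy of the partition, which is at most $\ln K$. Jensen's inequality gives

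$$m\,\mathbb E_\nu[\Delta/2-\hat\Delta]\le\ln K+\ln Z.$$

For every $f$ we have $\mathbb E_\nu(f(s)-f(t))^2=2\|f-\Pi f\|_2^2$. The mean is the best constant on each cell, so $\mathbb E_\nu\hat\Delta\le2\operatorname{cost}(C)$. Together with (3.3), this yields

$$\mathbb E\|v-\Pi v\|_2^2\le160\,\delta\ln K\log_2m+\frac{2+\ln K}{m}\le\varepsilon(k,\delta).\qquad\square$$

## 4 Approximation Bounds

We now derive bounds that hold for all rewards simultaneously, beginning with the quadratic norm.

**Theorem 4.1.** *Let $\mathcal F$ be $(k,\delta)$-compressible. There is a weighted graph on the states, with degrees $\mu$, with the following property. For every $v\in\mathcal F$, the projection $\tilde v$ onto the first $\min\{20k,n\}$ Laplacian eigenvectors satisfies*

$$\|v-\tilde v\|_2^2\le324\,\delta\,\ln(10k)\,\log_2(2/\delta).$$

*Proof.* Consider the game in which one player chooses a partition with at most $K=10k$ cells, the other chooses $v\in\mathcal F$, and the loss is $\|v-\Pi v\|_2^2$. By Proposition 3.3, every mixed strategy of the second player has a response with loss at most $\varepsilon(k,\delta)$. There are finitely many partitions, so the minimax theorem gives a random partition whose mean projection $M=\mathbb E\,\Pi$ satisfies

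$$\langle v,(I-M)v\rangle=\mathbb E\|v-\Pi v\|_2^2\le\varepsilon(k,\delta)\quad\text{for all }v\in\mathcal F. \tag{4.1}$$

The matrix $W=\operatorname{diag}(\mu)M$ is symmetric and nonnegative, has degrees $\mu$, and has Laplacian $L=I-M$. The eigenvalues of $M$ lie in $[0,1]$ and sum to at most $K$. Thus all but the first $2K$ eigenvalues of $L$ are at least $1/2$, and $\|v-\tilde v\|_2^2\le2\langle v,Lv\rangle$. □

Since $\|\cdot\|_1\le\|\cdot\|_2$, a nonlinear method can at best square the root mean squared error of this basis, up to logarithmic factors. The proof also gives the edge weights a meaning: they measure how often two states share a cell, normalized by the size of that cell.

A single graph can serve all $k$ at once. Let $L_j$ be the Laplacian obtained for $k=2^j\le n$, and let $\varepsilon_j$ be its bound in (4.1). Take the convex combination $L=\sum_j\alpha_jL_j$ with $\alpha_j=c/((j+1)^2\varepsilon_j)$, where $c$ normalizes the weights. Then $\langle v,Lv\rangle\le2c$ and $L\succeq\alpha_jL_j$. For every $j$, the first $20\cdot2^j$ eigenvectors of $L$ therefore have squared error at most $4(j+1)^2\varepsilon_j$.

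When both errors are measured in $\|\cdot\|_1$, the square disappears.

**Theorem 4.2.** *Let $\mathcal F$ be both $(k,\delta)$-compressible and $(k',\delta^2)$-compressible. There is a linear map $A$ of rank at most $2000k$ such that*

$$\|v-Av\|_1=O\big(\delta\ln^4(10k'/\delta)\big)\quad\text{for all }v\in\mathcal F,$$

*with an absolute constant. In particular, let $C\ge1$ and $\alpha>0$. If nonlinear methods attain error $Ck^{-\alpha}$ for every $k$, then bases of size $O(k)$ attain error $O\big(Ck^{-\alpha}[(1+\alpha)\ln(2k)]^4\big)$.*

The last statement follows by taking $k'=k^2$. The proof finds an averaging operator that nearly preserves $\mathcal F$ and has few large singular values. Its use of spectral embeddings follows the higher-order and reweighted Cheeger inequalities of [Lee *et al.*, 2014; Kwok *et al.*, 2022].

*Proof.* Set

$$d=1000k,\quad K'=10k',\quad\tau=500\,\delta\ln K',\quad r=\frac1{\log_2K'},\quad\kappa=\frac{r^2}{200},$$

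and let $\eta=\max\{2\tau,\varepsilon(k',\delta^2)^{1/2}\}$. We may assume that $n>2d$.

Let $\mathcal T$ be the set of nonnegative matrices $T$ such that $T1\le1$, $\mu T\le\mu$, and $\|v-Tv\|_1\le\eta$ for all $v\in\mathcal F$. This set is convex and compact, and its elements have norm at most 1 in both $\|\cdot\|_1$ and $\|\cdot\|_2$. It contains the matrix $M$ of (4.1) constructed for $(k',\delta^2)$.

We claim that some $T\in\mathcal T$ satisfies

$$\langle u,(I-T)u\rangle\ge\kappa\|u\|_2^2\quad\text{on a subspace of codimension }d. \tag{4.2}$$

Steps 1–4 prove the claim by contradiction, and Step 5 derives the theorem from it.

*Step 1: an embedding with few values.* If the claim fails, then for every $T\in\mathcal T$ the $d$ smallest eigenvalues of the self-adjoint part of $I-T$ sum to less than $\kappa d$. This sum is the minimum of $\operatorname{tr}X(I-T)$ over self-adjoint $X$ with $0\preceq X\preceq I$ and $\operatorname{tr}X=d$. By the minimax theorem, a single such $X$ has $\operatorname{tr}X(I-T)<\kappa d$ for all $T\in\mathcal T$.

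Let $x_i$ and $\phi_i$ be the eigenvalues and orthonormal eigenvectors of $X$, and put $\Psi_0(s)=(\sqrt{x_i}\,\phi_i(s))_i$. For a vector-valued function $\Psi$ define

$$\mathcal E_T(\Psi)=\sum_s\mu(s)|\Psi(s)|^2-\sum_{s,t}\mu(s)T(s,t)\,\Psi(s)\cdot\Psi(t),$$

where $|\cdot|$ is the Euclidean length. Then $\mathcal E_T(\Psi_0)=\operatorname{tr}X(I-T)<\kappa d$.

Taking $T=M$ shows that some partition with at most $K'$ cells has $\|\Psi_0-\Pi\Psi_0\|_2^2<\kappa d$. Put $\Psi=\Pi\Psi_0$. Since $\mathcal E_T^{1/2}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|_2$,

$$\mathcal E_T(\Psi)<6\kappa d\quad\text{for all }T\in\mathcal T. \tag{4.3}$$

Give state $s$ the weight $\omega(s)=\mu(s)|\Psi(s)|^2$. The total weight lies between $(1-\kappa)d$ and $d$. Also, $\|z\cdot\Psi\|_2\le\|z\cdot\Psi_0\|_2\le1$ for every unit vector $z$.

*Step 2: separated sets.* Each cell with $\Psi\ne0$ has a direction $\Psi/|\Psi|$. Take the heaviest remaining cell, and let $z$ be its direction. Let $U_j$ be the union of the remaining cells whose direction is within $jr$ of $z$. The remaining weight is at most $K'\omega(U_0)$, so some $j\le\log_2K'$ has $\omega(U_{j+1})\le2\omega(U_j)$. Record $U_j$, remove $U_{j+1}$, and repeat until no weight remains.

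This gives at most $K'$ disjoint sets $S_i$, whose union $S$ has weight at least $(1-\kappa)d/2\ge0.35d$. Directions in different sets are at distance at least $r$. Each $S_i$ has weight at most 4, because $jr\le1$ implies $z\cdot\Psi\ge|\Psi|/2$ on it.

*Step 3: moving mass between the sets.* Let $E=\{s:\tau|\Psi(s)|^2>d\}$, so that $\mu(E)\le\tau$. Let $b_i=\tau|\Psi|^2/d$ on $S_i\setminus E$, and $b_i=0$ elsewhere. Then $\|b_i\|_1\le4\tau/d$.

Let $\mathcal O_s$ be the set of nonnegative row vectors $q$ with $qv\le v(s)$ for all $v\in\mathcal F$. It is convex and compact, its elements have mass at most 1, and it contains $0$ and the unit mass at $s$. For $h\le1$ define

$$(Rh)(s)=\max_{q\in\mathcal O_s}qh.$$

Then $Rh\ge h$ and $0\le Rh\le1$. If $q_t\in\mathcal O_t$ for all $t$, then $\gamma\sum_tP_a(s,t)q_t\in\mathcal O_s$. Hence $Rh\ge B(Rh)$, and so $Rh\in\mathcal F$.

Consider matrices $Q$ whose row $s$ lies in $\mathcal O_s$ for $s\in S$ and is the unit mass at $s$ otherwise. For $g\in[0,1]^n$ let

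$$\Gamma(Q,g)=\langle1,g-Qg\rangle+\sum_i\langle\mathbf 1_{S_i},Qb_i\rangle.$$

Fix $g$ and put $\ell_i=R(g-b_i)$. Minimizing row by row gives

$$\min_Q\Gamma(Q,g)=\sum_i\langle\mathbf 1_{S_i},g-\ell_i\rangle.$$

Each term is at most $\|b_i\|_1$. Apply Lemma 3.1 to the $\ell_i$, retaining all of them if there are at most $10k$. If $i$ is deleted, then every retained function is at least $g$ on $S_i$, while the original minimum is at most $\ell_i$. The deleted terms therefore sum to at most $30\delta\ln K'$. It follows that

$$\min_Q\Gamma(Q,g)\le\frac{40k\tau}{d}+30\,\delta\ln K'=\frac{\tau}{10}.$$

The function $\Gamma$ is affine in each argument, so by the minimax theorem one $Q$ satisfies this bound for all $g$. Maximizing over $g$ gives

$$\sum_t\big(\mu(t)-(\mu Q)(t)\big)_++\sum_i\langle\mathbf 1_{S_i},Qb_i\rangle\le\frac{\tau}{10}. \tag{4.4}$$

*Step 4: the contradiction.* Form $T$ from $Q$ as follows. Set the columns in $E$ to zero, and scale down each other column $t$ so that $(\mu T)(t)=\min\{\mu(t),(\mu Q)(t)\}$. For $v\in\mathcal F$ we have $Tv\le Qv\le v$, and so

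$$\|v-Tv\|_1=(\mu-\mu T)v\le\tau/10+\mu(E)\le\eta.$$

Thus $T\in\mathcal T$. Expanding the squares and using $T1\le1$ gives

$$\mathcal E_T(\Psi)\ge\frac12\sum_{s,t}\mu(s)T(s,t)|\Psi(s)-\Psi(t)|^2+\frac12\sum_t(\mu-\mu T)(t)\,|\Psi(t)|^2.$$

A state $t\in S_i$ receives no mass from outside $S$. If $s$ lies in a different set $S_j$, the separation of directions gives $|\Psi(s)-\Psi(t)|\ge r|\Psi(t)|/2$. Therefore

$$\mathcal E_T(\Psi)\ge\frac{r^2}8\Big(\omega(S)-\sum_i\sum_{s,t\in S_i}\mu(s)T(s,t)|\Psi(t)|^2\Big).$$

Because $T\le Q$ and $T$ vanishes on the columns in $E$, (4.4) bounds the double sum by $d/10$. Hence $\mathcal E_T(\Psi)\ge r^2d/32>6\kappa d$. This contradicts (4.3) and proves (4.2).

*Step 5: the basis.* Take $T$ as in (4.2) and let $G=(I+T)/2$. Then

$$\|Gu\|_2^2\le\|u\|_2^2-\tfrac12\langle u,(I-T)u\rangle.$$

All singular values of $G$ are thus at most 1, and all but $d$ of them are at most $e^{-\kappa/4}$. The product of the $2d$ largest singular values is submultiplicative [Horn and Johnson, 1991], so $\sigma_{2d}(G^j)\le e^{-\kappa j/8}$.

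Choose $j=\lceil8\kappa^{-1}\ln(1/\delta)\rceil$, and let $A$ be the best rank-$2d$ approximation of $G^j$. For $v\in\mathcal F$,

$$\|v-Av\|_1\le\|v-G^jv\|_1+\|(G^j-A)v\|_2\le j\eta+\delta.$$

With $\Lambda=\ln(K'/\delta)$, we have $j=O(\Lambda^3)$ and $\eta=O(\delta\Lambda)$. □

A nonlinear method may be known to work only for rewards that are bounded per step. Let $\mathcal V\subseteq\mathcal F$ be the set of optimal value functions for rewards in $[0,1-\gamma]$. The theorems then apply through the following result.

**Proposition 4.3.** *If every state has an action that stays in place, then $\mathcal V=\mathcal F$. In an arbitrary MDP, suppose that $\mu$ is stationary for some policy, and that $\mathcal V$ satisfies (a) or (b) of Definition 2.1 with $\delta\le1/4$. Then $\mathcal F$ is $(k,2\sqrt\delta)$-compressible.*

*Proof.* With an action that stays in place, $Bv\ge\gamma v$. The reward $v-Bv$ is then at most $1-\gamma$.

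For the second statement, let $\mu P=\mu$ for the transition matrix $P$ of some policy. Put $\theta=\sqrt\delta$ and $c=(1-\gamma)/\theta$. Given $v\in\mathcal F$, let $u$ be the fixed point of the contraction $u\mapsto\min\{v,Bu+c\}$. It depends continuously on $v$, and $0\le u\le v$. Since $Bu\le Bv\le v$, we have $0\le u-Bu\le c$. Hence $\theta u\in\mathcal V$.

Let $w=v-u$, which takes values in $[0,1]$. Wherever $w>0$ we have $u\ge\gamma Pu+c$, that is,

$$w\le(v-\gamma Pv)-c+\gamma Pw.$$

Multiply by $w$ and average. Stationarity gives $\langle w,Pw\rangle\le\|w\|_2^2$, so

$$c\|w\|_1\le\langle w,v-\gamma Pv\rangle\le\langle1,v-\gamma Pv\rangle\le1-\gamma.$$

Thus $\|v-u\|_1\le\theta$. Approximating $\theta u$ and dividing by $\theta$ recovers $v$ with error at most $\theta+\delta/\theta=2\sqrt\delta$. □

## 5 Examples

We give three MDPs, each with uniform $\mu$, that show what cannot be improved. We use the fact that a family of $2^k$ functions has pseudo-dimension at most $k$.

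**The square is necessary.** This is the classical example of monotone functions. Take a chain with $n=j^2$ states, in which $s$ moves to $s+1$ and the last state is absorbing. Let $\gamma=1-1/n$.

For $v\in\mathcal F$, the sequence $\gamma^sv(s)$ is nonincreasing. Rounding it down to multiples of $1/j$ gives one of at most $(n+1)^j$ sequences, and determines $v$ within $4/j$ at every state. Thus $k=O(j\log j)$ suffices for $\delta=4/j$.

On the other hand, $\mathcal F$ contains the indicator of every initial segment. For $d\le n/2$, choose $2d$ disjoint intervals of equal measure at least $1/(4d)$. Their indicators are orthogonal, so for any $d$-dimensional space, one of them has squared distance at least $1/(8d)$ from it. That indicator is a difference of two members of $\mathcal F$, and one of these has squared error at least $1/(32d)$. For $d=O(k)$ this is $\Omega(\delta/\log k)$, which matches Theorem 4.1 up to logarithmic factors.

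**A power of $\log k$ is necessary.** The states are $x\in\{0,1\}^N$, and $\gamma=N/(N+1)$. An action is a set of coordinates. A uniformly random coordinate is drawn, and it is flipped if it belongs to the set. Writing $x^i$ for $x$ with coordinate $i$ flipped, the constraint in (1.1) becomes

$$\sum_i\big(v(x^i)-v(x)\big)_+\le v(x).$$

The $N$ functions $(1+x_i)/2$ satisfy it. After centering they are orthogonal, with squared norm $1/16$. Every basis of size at most $N/2-1$ therefore has squared error at least $1/32$ on one of them.

To compress $\mathcal F$ we use the argument of [Friedgut, 1998], which was extended to real-valued functions in [Feldman and Vondrák, 2016]. Let $\partial_iv(x)=(v(x)-v(x^i))/2$. The constraint gives $\sum_i\|\partial_iv\|_1\le1$, and hence the Fourier coefficients satisfy $\sum_J|J|\hat v(J)^2\le1$. Hypercontractivity [O'Donnell, 2014] gives

$$\sum_{J\ni i}3^{-|J|}\hat v(J)^2\le\|\partial_iv\|_{4/3}^2\le\|\partial_iv\|_1^{3/2}.$$

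Discard the terms of degree above $j$, and the terms that involve a coordinate with $\|\partial_iv\|_1\le9^{-j}j^{-2}$. Each step costs at most $1/j$ in squared error. What remains has degree at most $j$ in at most $9^jj^2$ variables.

Now take $N=2^{2^{j^2}}$. The variables and the rounded coefficients can be described by $k=2^{\Theta(j^2)}$ bits, with error $\delta=O((\log k)^{-1/4})$. Yet even $2^{k^{\Omega(1)}}$ basis vectors leave a constant error.

**The max norm allows an exponential gap.** The states are the $n=q^2+q+1$ points of a projective plane of order $q\ge4$. Fix $3\le h\le q$, and let $\gamma=h/(h+2)$. An action at $s$ is a set of $h$ points that either lies on a line through $s$ or has no three collinear points. The next state is uniform in this set.

For $v\in\mathcal F$ and a level $t$, choose a maximal subset of $\{v\ge t\}$ with no three collinear points. If it has at least $h$ points, then $v\ge\gamma t$ everywhere. Otherwise, this subset and fewer than $h^2$ lines cover $\{v\ge t\}$. Any of these lines that contains $h$ points of $\{v\ge t\}$ lies entirely in $\{v\ge\gamma t\}$.

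In both cases, a set between $\{v\ge t\}$ and $\{v\ge\gamma t\}$ can be described by $O(h^3\log n)$ bits. Doing this for $t=1/h,2/h,\dots,1$ determines $v$ within $2/h$ at every state, using $O(h^4\log n)$ bits.

For every line $\ell$, the function $(1+\mathbf 1_\ell)/2$ is in $\mathcal F$, because an action at $s\notin\ell$ contains at most two points of $\ell$. Suppose that a $d$-dimensional space approximates all these functions within $1/8$ in the max norm. Then the incidence matrix $Y$ is entrywise within $1/4$ of a matrix $\tilde Y$ of rank at most $d+1$.

We apply the usual spectral bound on approximate rank. The matrix $Y_0=Y-\frac{q+1}{n}11^\top$ has spectral norm $\sqrt q$, since $YY^\top=qI+11^\top$. The trace norm of $\tilde Y$ is at most $\frac54n\sqrt{d+1}$. Therefore

$$\frac{nq}{4}\le n(q+1)\Big(\frac12-\frac{q+1}{n}\Big)\le\operatorname{tr}(\tilde Y^\top Y_0)\le\frac54\,n\sqrt{q(d+1)}.$$

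Hence $d+1\ge q/25$. For fixed $h$, a linear basis needs $\Omega(\sqrt n)$ vectors for error $1/8$, while $O(\log n)$ bits achieve error $2/h$.

## 6 Discussion

We showed that an MDP whose optimal value functions can all be compressed also has a small Laplacian basis. Equivalently, if every small basis has a large mean squared error, then small neural networks fail as well. A larger advantage of nonlinear methods must come from a restricted family of rewards, a different error measure, or additional information at evaluation time. The Krylov bases of [Petrik, 2007] use the last of these: they are computed from the entire reward vector, and so they are outside Definition 2.1.

Proposition 3.3 and Theorem 4.1 use only (2.1). They therefore also hold for optimal action-value functions, for Lipschitz functions on any finite metric space, and for monotone functions on any finite partial order. For a function with values in $\{0,1\}$, rounding $\tilde v$ gives misclassification probability at most $8\varepsilon(k,\delta)$, so no square is lost.

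Several questions remain. The aggregation for a given distribution of tasks is computed in polynomial time, but we do not have an efficient construction of the worst-case graph. That graph depends on $\mu$, and its edges need not be transitions of the MDP. Our bounds concern approximation under $\mu$, and turning them into bounds on policy loss requires further assumptions on distribution shift. Finally, we do not know whether the dependence on $k'$ in Theorem 4.2 can be replaced by a dependence on $k$.
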